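# Posterior Distributions in the Mixture of Logistic Regressions Generically Wander over the Whole Identified Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixture of logistic regressions, the data identify only the odd part of the distribution of the slopes. In finite dimensional problems of this kind, the posterior distribution typically settles down to a conditional prior on the identified set. We show that standard mixture priors behave in the opposite way. We consider a single random covariate with density bounded below on $[0,1]$, and no intercept. The prior is a Dirichlet process or a finite mixture with, for example, a Poisson or geometric number of components, and its base measure may be normal. For a Baire-generic smooth, rapidly decreasing slope density, the posterior of the mixing distribution has no limit. For every point of the identified set, it converges almost surely along a subsequence to the point mass at that point. The posterior is also inconsistent for the identified set itself, although it is consistent for the regression function.

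## 1 Introduction

Mixtures of logistic regressions describe binary responses from a population whose members react differently to a covariate. They appear as latent class models in biometrics and as mixed logit models in econometrics, and a Bayesian implementation is given by Hurn et al. [12]. The mixing distribution is often the reason for fitting them, since it says how many subjects respond strongly, weakly or in the opposite direction.

Most asymptotic results for this model concern the conditional density of the response. Ge and Jiang [9] proved posterior consistency for mixtures of logistic experts. Choi [2] obtained a Hellinger rate for a general mixing distribution, under a prior with normal slopes and Dirichlet weights. Li et al. [13] recently obtained nearly parametric rates for a sieve maximum likelihood estimator when the slopes have light tails. Posterior convergence of the mixing distribution has been studied by Nguyen [17] and, for finite mixtures of regressions, by Do et al. [4], under identifiability conditions.

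Such conditions fail for a general mixture in the logistic model of [2], because every symmetric distribution of slopes gives the response probability $1/2$. The usual theory of partial identification says that the posterior then approaches the conditional prior on the identified set [18, 16, 11]. However, a random discrete distribution has no mirror-image atoms, so it is identified with prior probability one, and Doob's theorem [5] gives consistency at almost every draw from the prior. Identification by the prior in this sense is discussed by Florens and Simoni [7]. Neither argument says what happens when the slopes have a smooth positive density.

We answer this question for generic smooth densities: the posterior becomes nearly certain of every member of the identified set, one after another. For example, consider a generic density close enough to $N(1,1)$. Infinitely often, the posterior is nearly certain that fewer than 1% of the slopes lie below $-0.1$. Infinitely often, it is also nearly certain that more than 15% lie below $-100$.

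The closest earlier result is the theorem of Freedman [8] on countable sample spaces, and we borrow his category argument. In his theorem the posterior fails to learn the law of the observations. Here it learns that law at every mixing distribution. Diaconis and Freedman [3] found oscillation between two values in a location problem, and Miller and Harrison [15] found inconsistency for the number of components. Our mechanism is different. A small smooth perturbation of the true density makes the data indistinguishable from those of a mixture with about $\log n$ components, which can be placed near any point of the identified set. The posterior then recovers that finite mixture.

The paper proceeds as follows. Section 2 describes the model and states the theorems. Section 3 proves them. Section 4 discusses their scope and some open problems.

## 2 Bayesian Mixture of Logistic Regressions

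Let $Z^n=\{(X_i,Y_i)\}_{i\le n}$ be independent and identically distributed, with $X_i\in[0,1]$ and
$$\Pr(Y=1\mid X=x)=\int\sigma(\beta x)\,dF(\beta),\qquad \sigma(u)=\frac{e^u}{1+e^u}.$$

### 2.1 Notations

Distributions on $\mathbb R$ carry the weak topology. We write $P_F^n$ and $E_F$ for the law of $Z^n$ and its expectation, and we identify a density with its distribution. For a finite signed measure $F$, let $\check F$ be its reflection about zero, and put
$$g_F(x)=\int\tanh(\beta x/2)\,dF(\beta),\qquad x\in[0,1].$$
The response probability is $(1+g_F)/2$. For a distribution $F$, define
$$F_*=(F-\check F)^+,\qquad s(F)=1-F_*(\mathbb R).$$
The *identified set* $\mathcal I(F)$ consists of all distributions $G$ with $g_G=g_F$.

**Lemma 2.1** *For finite measures, $g_G=g_F$ if and only if $G-\check G=F-\check F$. Consequently,*
$$\mathcal I(F)=\{F_*+S:\ S\ge0,\ S=\check S,\ S(\mathbb R)=s(F)\}.$$

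**Proof** Let $D$ be the restriction of $(G-\check G)-(F-\check F)$ to $(0,\infty)$, so that $g_G-g_F=g_D$. If $g_D=0$ on $[0,1]$, then $g_D=0$ on $(0,\infty)$ by analyticity. Differentiating and integrating against $x^{iy}\,dx$ gives
$$\Gamma(1+iy)(1-2^{1-iy})\zeta(iy)\int\beta^{-iy}\,dD(\beta)=0,\qquad y\in\mathbb R.$$
Here we used the classical Mellin transform of the logistic density. The zeta function has no zeros on the imaginary axis, so $D=0$. The converse is clear. The last assertion follows from $G=G_*+G\wedge\check G$. ∎

If $F$ has density $f$, then $s(F)=\int\min\{f(\beta),f(-\beta)\}\,d\beta$. Thus $\mathcal I(F)$ is infinite dimensional whenever $f>0$.

Let $\mathcal D$ be the set of probability densities in the Schwartz space, with the topology given by the seminorms $\sup_\beta|\beta^jf^{(l)}(\beta)|$. It is completely metrizable. A property is *generic* if it holds on a countable intersection of open dense subsets of $\mathcal D$.

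### 2.2 Preliminaries: theorems on the limits of the posterior

**Assumption (i)** The covariate has a density $q\ge q_0>0$ on $[0,1]$.

**Assumption (ii)** The base measure $Q$ has a bounded, continuous, positive density on $\mathbb R$, and $Q(|\beta|>r)\le Ce^{-r^\nu}$ for some $\nu>0$.

**Assumption (iii)** For some $\alpha>0$, the prior $\Pi$ is one of the following.

(a) The sieve prior, under which $F=\sum_{j\le k}p_j\delta_{\beta_j}$. Given $k$, the $\beta_j$ are independent draws from $Q$, and independently $(p_j)\sim\text{Dirichlet}(\alpha,\dots,\alpha)$. The probability $a_k$ of $k$ components satisfies $e^{-Ck^\theta}\le a_k\le Ce^{-ck}$ for all $k\ge1$, with some $c,C>0$ and $\theta<2$.

(b) The Dirichlet process with parameter $\alpha Q$ [6].

Note that

1. These assumptions allow normal slopes, as in [2], and a Poisson, geometric or negative binomial law for $k-1$.

2. The posterior is Hellinger consistent for the law of $(X,Y)$ at every $F_0$. Indeed, $\Pi$ has full weak support and $F\mapsto g_F$ is continuous in the uniform norm, which gives Kullback–Leibler support. The $g_F$ have variation at most one, so the model is totally bounded, and Schwartz's theorem [20] applies.

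Our main result is the following.

**Theorem 2.1** *Suppose that assumptions (i)–(iii) hold. For generic $f_0\in\mathcal D$ we have $s(f_0)>0$, and:*

*(a) For every $F\in\mathcal I(f_0)$ there is a nonrandom sequence $n_j\to\infty$ such that $\Pi(\cdot\mid Z^{n_j})$ converges weakly to $\delta_F$, almost surely under $f_0$.*

*(b) Almost surely under $f_0$, all the point masses $\delta_F$, $F\in\mathcal I(f_0)$, are limit points of $\Pi(\cdot\mid Z^n)$.*

It rests on a local statement that holds at every density in $\mathcal D$ and along the full sequence of sample sizes.

**Theorem 2.2** *Suppose that assumptions (i)–(iii) hold. For every $f_0\in\mathcal D$ and $F\in\mathcal I(f_0)$, there are $f_n\to f_0$ in $\mathcal D$ such that $E_{f_n}\Pi(U\mid Z^n)\to1$ for every open set $U$ containing $F$.*

**Proof of Theorem 2.1** Fix a countable base of the weak topology. For $U$ in this base and $j\ge1$, let
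$$W_{U,j}=\bigcup_{n\ge j}\{f\in\mathcal D:\ E_f\Pi(U\mid Z^n)>1-2^{-j}\}.$$
This set is open, because $f\mapsto P_f^n$ is continuous in total variation. Its boundary is therefore closed and nowhere dense. Remove all these boundaries from $\mathcal D$, together with the closed nowhere dense set $\{s=0\}$, and let $f_0$ be any remaining density.

If $U$ meets $\mathcal I(f_0)$, Theorem 2.2 puts $f_0$ in the closure of each $W_{U,j}$, and hence in $W_{U,j}$ itself. Given $F\in\mathcal I(f_0)$, take basic sets $U_j$ shrinking to $F$ and $n_j\ge j$ with $E_{f_0}\Pi(U_j^c\mid Z^{n_j})<2^{-j}$. These expectations are summable, which proves (a).

In particular, $\limsup_n\Pi(U\mid Z^n)=1$ almost surely for each basic $U$ that meets $\mathcal I(f_0)$. There are only countably many such $U$, which proves (b). ∎

To see the effect on inference, fix $r>0$ and consider the share $\vartheta(F)=F(-\infty,-r)$. Its sharp lower bound $\vartheta_*(F)=F_*(-\infty,-r)$ is point identified.

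**Corollary 2.1** *Let $f_0$ be as in Theorem 2.1. For each $y\in[\vartheta_*(f_0),\vartheta_*(f_0)+s(f_0)/2]$, the posteriors of both $\vartheta$ and $\vartheta_*$ converge almost surely to $\delta_y$ along a subsequence. For either quantity, the coverage of the equal-tailed credible interval of any fixed level below one has lower limit zero.*

**Proof** Choose $F\in\mathcal I(f_0)$ with $\vartheta(F)=y$ and with $S$ supported on $\{0,\pm2r\}$. The functional $\vartheta$ is continuous at $F$, so Theorem 2.1 applies. Since $Q$ is atomless, $G_*=G$ for almost every $G$ under the prior, and hence under the posterior. Thus $\vartheta_*$ and $\vartheta$ have the same posterior. For the last claim, take $y$ different from the true value. ∎

The same argument shows that the identified set of a posterior draw is always a singleton. Reporting the posterior of that set, as in robust Bayesian inference [10], therefore does not help with these priors.

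Finally, for the sieve prior, "generic" cannot be replaced by "every" in Theorem 2.1, and the limit can be a wrong point mass even where it exists.

**Theorem 2.3** *Suppose that assumptions (i), (ii) and (iii)(a) hold and that $F_0$ is symmetric. Then $E_{F_0}\Pi(U\mid Z^n)\to1$ for every open set $U$ containing $\delta_0$.*

## 3 Limits of Posterior

In this section we prove Theorems 2.2 and 2.3. Throughout, $n$ is large and $c,C$ are positive constants independent of $n$. The symbol $\ell_n$ stands for $(\log n)^C$, where $C$ may change between occurrences. Take $1<\theta<\theta'<2$, increasing the $\theta$ of assumption (iii)(a) if necessary, and put
$$K=\lceil(\log n)^{\theta'}\rceil,\qquad R=K^{2/\nu}.$$

We use the coordinates
$$\beta=\pi\sinh w=\frac{2\pi z}{1-z^2},\qquad z=\tanh(w/2),\qquad t=z^2.$$
They identify the strip $|\operatorname{Im}w|<\pi/2$ and the disc $|z|<1$ conformally with the $\beta$-plane cut along $\{iy:|y|\ge\pi\}$. A measure keeps its name in each of the coordinates $\beta,w,z$. For real $|\beta|\le R$ we have $t\le1-c/R$.

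### 3.1 Integrals determined by the regression function

**Lemma 3.1** *Let $\Delta$ be a signed measure on $\{|\beta|\le R\}$ with total variation at most 2 and $\|g_\Delta\|_\infty\le\ell_nn^{-1/2}$. Then, for every odd $\phi$ that is analytic in the unit disc and continuous on its closure,*
$$\Big|\int\phi(z)\,d\Delta\Big|\le\ell_nn^{-1/2}\|\phi\|_\infty .\tag{1}$$

**Proof** Put $r(u)=4u/(u^2+\pi^2)$. The partial fraction expansion of $\tanh$ and Möbius inversion give
$$\tanh(u/2)=\sum_{j\text{ odd}}\frac{r(u/j)}{j},\qquad r(u)=\sum_{j\text{ odd}}\frac{\mu(j)}{j}\tanh\Big(\frac{u}{2j}\Big),$$
where $\mu$ is the Möbius function. The inversion is justified by $|r(u)|\le|u|$. Since also $|g_\Delta(x)|\le Rx$, we have for $x\in[0,1]$
$$\Big|\int r(\beta x)\,d\Delta\Big|\le\sum_j\frac1j\min\Big\{\ell_nn^{-1/2},\frac Rj\Big\}\le\ell_nn^{-1/2}.$$
Taking $x=\pi/y$ with $y\ge\pi$, and adding the trivial bound, we get
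$$\Big|\int\frac{\beta}{\beta^2+y^2}\,d\Delta\Big|\le\min\Big\{\frac{\ell_nn^{-1/2}}{y},\frac{2R}{y^2}\Big\}.\tag{2}$$

As a function of $\beta^2$, the quotient $\phi(z)/\beta$ is analytic off $(-\infty,-\pi^2]$ and bounded by $\|\phi\|_\infty/|\beta|$. Cauchy's formula around the cut therefore gives
$$\phi(z)=\int_\pi^\infty\frac{\beta}{\beta^2+y^2}\,\varrho(y)\,dy,\qquad|\varrho|\le\frac2\pi\|\phi\|_\infty .$$
Integrating (2) over $y$ proves (1). ∎

### 3.2 The prior rarely produces cancellation

Positive and negative slopes enter $g_F$ with opposite signs. We show that fine cancellation between them has very small prior probability. The tool is a fractional moment bound, in the spirit of Aizenman and Molchanov [1].

**Lemma 3.2** *Let $\gamma_1,\dots,\gamma_k$ be independent positive variables whose logarithms have densities bounded by $C_0$. Let $\Phi=\sum_{E\subset\{1,\dots,k\}}c_E\gamma_E$, where $\gamma_E=\prod_{j\in E}\gamma_j$ and the complex numbers $c_E$ are not all zero. Then, with $C$ depending only on $C_0$,*
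$$\mathbb E\Big(\frac{\sum_E|c_E|\gamma_E}{|\Phi|}\Big)^{1/2}\le C^k.$$

**Proof** For nonzero complex $a,b$,
$$\frac{|a|+|b|\gamma_j}{|a+b\gamma_j|}\le\coth\Big(\tfrac12\big|\log\gamma_j-\log|a/b|\big|\Big).$$
The function $\coth^{1/2}(|u|/2)-1$ is integrable. Hence the square root of the left side has expectation at most a constant $C_1\ge1$. This remains true if one of $a,b$ is zero.

Fix $E$ with $c_E\ne0$. Write $\Phi=\Phi_0+\gamma_k\Phi_1$, where $\Phi_0,\Phi_1$ do not involve $\gamma_k$, and let $\iota=1\{k\in E\}$. Then $\Phi_\iota\neq0$ almost surely, and
$$\frac{|c_E|\gamma_E}{|\Phi|}=\frac{|c_E|\gamma_{E\setminus\{k\}}}{|\Phi_\iota|}\cdot\frac{|\Phi_\iota|\gamma_k^\iota}{|\Phi_0+\gamma_k\Phi_1|}.$$
Integrating over $\gamma_k$ and using induction gives $\mathbb E(|c_E|\gamma_E/|\Phi|)^{1/2}\le C_1^k$. Summing over $E$ proves the lemma with $C=2C_1$. ∎

Under either prior, a draw can be written as $G=\Xi/T$, with $\Xi=\sum_j\gamma_j\delta_{\beta_j}$ and $T=\sum_j\gamma_j$. In case (a), given $k$, the $\gamma_j$ are independent Gamma$(\alpha,1)$ variables. In case (b), they form a Poisson process with intensity $\alpha e^{-\gamma}d\gamma/\gamma$.

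The total $T$ is independent of $G$, given $k$ in case (a). We condition on $T\ge1$, separately for each $k$ in case (a). This leaves the law of $G$ unchanged and increases the probability of any event by at most a constant factor. From now on we regard $\Xi$ as the parameter.

Let $\Xi^\flat$ be $\Xi$ in case (a), and the part of $\Xi$ with $\gamma_j>n^{-2}$ in case (b). Let $k$ be its number of atoms. Identify $\ell^2$ with the Hardy space $H^2$ of the unit $t$-disc, and put $\mathbf k_t=(1,t,t^2,\dots)$. Summing over the atoms of $\Xi^\flat$, define the finite rank operators
$$\mathsf H=\sum_j\gamma_jz_j\,\mathbf k_{t_j}\otimes\mathbf k_{t_j},\qquad \mathsf P=\sum_j\gamma_j|z_j|\,\mathbf k_{t_j}\otimes\mathbf k_{t_j}.$$
These are Hankel moment matrices, whose rank counts atoms as in Lindsay [14]. The first retains the signs of the slopes, and the second ignores them.

Call $\Xi$ *regular* if $k\le K$, $T\le K^2$, the mass of $\Xi-\Xi^\flat$ is at most $1/n$, all atoms of $\Xi^\flat$ satisfy $|\beta_j|\le R$, and
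$$|\det(I+i\sqrt n\,\mathsf H)|\ge e^{-C_2K}\det(I+\sqrt n\,\mathsf P).\tag{3}$$

**Lemma 3.3** *If $C_2$ is large enough, $\Xi$ is regular with prior probability at least $1-e^{-cK}$.*

**Proof** It suffices to work before conditioning on $T$.

The bound $\Pr(k>K)\le e^{-cK}$ follows from the assumption in case (a). In case (b) it holds because $k$ is Poisson with mean $O(\log n)$. A gamma tail bound gives $\Pr(T>K^2,\,k\le K)\le2^{\alpha K}e^{-K^2/2}$. The probability that one of $K$ slopes exceeds $R$ in absolute value is at most $CKe^{-K^2}$. In case (b), the mass $T_0$ of $\Xi-\Xi^\flat$ satisfies
$$\mathbb Ee^{n^2T_0}\le\exp\Big\{\alpha\int_0^1(e^u-1)\frac{du}u\Big\},$$
so $\Pr(T_0>1/n)\le Ce^{-n}$.

Finally, condition on $k\le K$ and on the slopes. In both cases the weights of $\Xi^\flat$, taken in random order, are independent, and their logarithms have uniformly bounded densities. We have
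$$\det(I+i\sqrt n\,\mathsf H)=\sum_E\Big(\prod_{j\in E}i\sqrt n\,z_j\Big)\det\big(\langle\mathbf k_{t_j},\mathbf k_{t_l}\rangle\big)_{j,l\in E}\ \gamma_E .$$
The Gram determinants are nonnegative, so the absolute values of the terms sum to $\det(I+\sqrt n\,\mathsf P)$. By Lemma 3.2 and Markov's inequality, (3) fails with probability at most $C^Ke^{-C_2K/2}$. ∎

Now draw $\Xi$ from the prior, $Z^n$ from $P_G^n$, and $\Xi'$ from the posterior given $Z^n$. Write $G'=\Xi'/T'$, and let $\mathbb P$ be the joint law. For Borel sets $A$ and $U$,
$$\int_AE_G\Pi(U^c\mid Z^n)\,d\Pi(G)=\mathbb P(G\in A,\ G'\notin U).\tag{4}$$

**Lemma 3.4** *With $\mathbb P$-probability at least $1-e^{-cK}$,*
$$\Xi'\text{ is regular}\quad\text{and}\quad\|g_G-g_{G'}\|_\infty\le\ell_nn^{-1/2}.\tag{5}$$

**Proof** Suppose that $\Xi$ is regular. Then $g_G$ is within $1/n$ of a function that is analytic and bounded by one on $|\operatorname{Im}x|\le1/R$. By Bernstein's approximation theorem, $g_G$ is within $2/n$ on $[0,1]$ of a polynomial of degree $d=\lceil CR\log n\rceil$.

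Let $L_l$ be the orthonormal Legendre polynomials on $[0,1]$, which satisfy $|L_l|\le\sqrt{2l+1}$, and put
$$\hat g=\sum_{l\le d}\Big\{\frac1n\sum_{i\le n}\frac{(2Y_i-1)L_l(X_i)}{q(X_i)}\Big\}L_l .$$
Its bias is at most $Cd^2/n$ uniformly. Hoeffding's inequality for the $d+1$ coefficients gives $\|\hat g-g_G\|_\infty\le Cd^2\sqrt{K/n}$, except with probability at most $2(d+1)e^{-K}$.

By Lemma 3.3, regularity of $\Xi$ and this bound hold together with $\mathbb P$-probability at least $1-e^{-cK}$. The pair $(\Xi',Z^n)$ has the same law as $(\Xi,Z^n)$, so the same is true for $\Xi'$. The triangle inequality gives (5). ∎

### 3.3 Finite mixtures that imitate a smooth density

By a diagonal argument, Theorem 2.2 follows if we show that
$$\sup_{f\in V}E_f\Pi(U\mid Z^n)\to1\tag{6}$$
for all open sets $V\ni f_0$ and $U\ni F$.

We may assume that $f_0>0$ and that its odd part has compact support. To arrange this, multiply the odd part by a wide even cutoff and mix in a small multiple of a centered normal density. The new density lies in $V$. Its identified set still meets $U$, because $F\mapsto F_*$ is continuous in total variation.

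In the rest of this subsection we use the coordinate $w$. Moving $F$ within $U\cap\mathcal I(f_0)$, we may also assume that
$$F=u^+(w)\,dw+\sum_{j=1}^Js_j(\delta_{b_j}+\delta_{-b_j}).$$
Here the $b_j>0$ are distinct, $s_j>0$, and $u\in C_c^\infty$ is the density of $F_0-\check F_0$, where $F_0$ is the distribution with density $f_0$.

Choose $L>1+\max_jb_j$ such that $u$ is supported in $(-L,L)$. Then
$$\lambda:=\int_{-L}^L\log\coth\frac{|w|}2\,dw<\int_{\mathbb R}\log\coth\frac{|w|}2\,dw=\frac{\pi^2}2 .$$
We can therefore fix $\rho$ and define a spacing $h$ by
$$2\lambda<\rho<\pi^2,\qquad e^{-\rho/h}=n^{-1/2}.\tag{7}$$
The upper bound on $\rho$ lets a smooth density imitate atoms with spacing $h$. The lower bound lets the posterior resolve those atoms. The constant $\pi^2$ is the classical exponent of the trapezoidal rule in this strip [21].

Let $M$ bound the orders of the derivatives in a basic neighborhood of $f_0$ inside $V$, and put $\varepsilon=h^{M+4}$. Define a distribution $G^\circ=\sum_{i\le N}p_i^\circ\delta_{w_i^\circ}$ with atoms of two kinds.

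- *Lattice atoms.* For each integer $1\le l\le L/h$, put mass $h|u(lh)|$ at $lh$ if $u(lh)\ge0$, and at $-lh$ otherwise. Zero masses are allowed.
- *Paired atoms.* For each $j\le J$, let $b_j^h$ be a point of $(\mathbb Z+\frac12)h$ nearest to $b_j$. Put mass $c_hs_j$ at each of $-b_j^h$ and $b_j^h+3\varepsilon$, where $c_h\to1$ makes the total mass one.

List the paired atoms last. Then $N=O(\log n)$ and $G^\circ\to F$ weakly. Let $A$ be the set of distributions $G\ge G^N:=\sum_{i\le N}p_i\delta_{w_i}$ such that
$$|w_i-w_i^\circ|\le\varepsilon,\qquad p_i\ge\varepsilon,\qquad|p_i-p_i^\circ|\le2N\varepsilon,\qquad\sum_ip_i\ge1-1/n.$$
The members of $A$ also converge weakly to $F$, uniformly.

**Lemma 3.5** $\Pi(A)\ge\exp\{-C(\log n)^\theta\}$.

**Proof** Require $N$ successive slopes to lie within $\varepsilon$ of the $w_i^\circ$. This has probability at least $(c\varepsilon)^N$. Require also that $p_i\in[p_i^\circ+\varepsilon,p_i^\circ+2\varepsilon]$ for $i<N$. Note that $p_N^\circ$ is bounded away from zero.

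In case (a), take $k=N$. The Dirichlet density on this box is at least $c^N\varepsilon^{N\alpha}$, and $a_N\ge e^{-CN^\theta}$.

In case (b), use the stick-breaking representation. Each of the first $N-1$ Beta$(1,\alpha)$ variables must fall in an interval of length at least $\varepsilon$ that is bounded away from one. This has conditional probability at least $c\varepsilon$. The $N$th variable exceeds $1-1/n$ with probability $n^{-\alpha}$.

Since $N\log(1/\varepsilon)=O(\log n\log\log n)$, the lemma follows. ∎

**Lemma 3.6** *For each $G\in A$ there is a density $f_G\in V$ such that $\|P_G^n-P^n_{f_G}\|_{TV}\to0$, uniformly over $A$.*

**Proof** We smooth $G$ with a Gaussian-regularized sinc kernel; see Qian [19]. By (7), we can choose $a\in(0,\pi/2)$, $\omega\in(0,2\pi)$ and $\tau>0$ with $\omega a-\tau a^2>\rho$. Put
$$\Psi_0(w)=\frac{\sin(\omega w/h)}{\pi w}\,e^{-\tau w^2/h}.$$
Let $\Psi$ be $\Psi_0$ times a fixed smooth even cutoff of compact support that equals one on $[-L',L']$, where $\tau L'^2>\rho$. The $L^1$ norm of $\Psi-\Psi_0$, and the uniform norm of each of its derivatives, is $o(n^{-1/2})$.

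*Smoothing preserves the regression function.* Put $\varphi_x(w)=\tanh(\frac\pi2x\sinh w)$. These functions are analytic and bounded on $|\operatorname{Im}w|\le a$, uniformly in $x\in[0,1]$. Indeed, $\pi x\sinh w$ stays in a fixed closed region between two branches of a hyperbola. This region avoids the poles $\pm i\pi,\pm3i\pi,\dots$, and its part with real part in $[-1,1]$ is compact.

In $\int\varphi_x(w-v)\Psi_0(v)\,dv$, move the contour to $\operatorname{Im}v=-a$ and split the sine into two exponentials. Then move the term containing $e^{i\omega v/h}$ to $\operatorname{Im}v=a$. The pole at zero contributes $\varphi_x(w)$, and the two remaining integrals are $O(e^{-(\omega a-\tau a^2)/h})$. Hence
$$\sup_{x\in[0,1],\ w\in\mathbb R}|\varphi_x*\Psi(w)-\varphi_x(w)|=o(n^{-1/2}).\tag{8}$$

*Smoothing removes the atoms.* The Fourier transform of $\Psi_0$ is $\hat\Psi_0(\xi)=\Pr(|\xi+W|\le\omega/h)$, where $W\sim N(0,2\tau/h)$. It follows that $\|\Psi^{(l)}\|_\infty\le C_lh^{-l-1}$. By Poisson summation, the measure $\Lambda=h\sum_{l\in\mathbb Z}u(lh)\delta_{lh}$ has transform $\sum_l\hat u(\xi-2\pi l/h)$. We claim that
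$$\int(1+|\xi|)^M|\hat\Lambda\hat\Psi_0-\hat u|\,d\xi\to0 .$$
The term $l=0$ is handled by dominated convergence, since $\hat\Psi_0\to1$. For the other terms, fix $\omega'\in(\omega,2\pi)$. On $|\xi|\le\omega'/h$, their sum is smaller than every power of $h$. Elsewhere their sum is bounded, and the integral of $(1+|\xi|)^M\hat\Psi_0$ is $O(e^{-c/h})$. This proves the claim, so $\Lambda*\Psi\to u$ in $C^M$.

The measure $G^\circ-\check G^\circ$ equals $\Lambda$ plus $2J$ differences of equal point masses at distance $3\varepsilon$. Therefore $u_G=(G^N-\check G^N)*\Psi$ satisfies
$$\|u_G-u\|_{C^M}\le o(1)+C\varepsilon h^{-M-2}+CN^2\varepsilon h^{-M-1}=o(1).$$

Let $f_G$ be the density of $F_0+\frac12(u_G-u)\,dw$. The perturbation is odd, smooth, supported in a fixed compact set and small in $C^M$. Since $f_0>0$, we get $f_G\in V$ for large $n$. By (8),
$$g_{f_G}(x)=\tfrac12\int\varphi_xu_G\,dw=\int\varphi_x*\Psi\,dG^N=g_G(x)+o(n^{-1/2}).$$
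The response probabilities under $f_G$ are bounded away from zero and one. The chi-squared divergence for one observation is thus $o(1/n)$, and the lemma follows. ∎

### 3.4 The posterior recovers the finite mixture

**Lemma 3.7** *For large $n$, if $G\in A$ and (5) holds, then $G'\in U$.*

**Proof** All estimates below are uniform in $G$ and $\Xi'$. Put $G^\flat=\Xi'^\flat/T'$ and $\Delta=G^\flat-G^N$. By (5), the measure $\Delta$ satisfies the hypotheses of Lemma 3.1. Let $\mathsf H$ and $\mathsf P$ be the operators of $\Xi'$.

Let $z_i,t_i$ be the coordinates of the atoms $w_i$ of $G^N$. The numbers $|w_i|$ lie in $[h/2,L+1]$ and are $\varepsilon$-separated. Hence the $t_i$ lie in $[ch^2,1-c]$ and are $c\varepsilon h$-separated. Define the Blaschke product
$$B(t)=\prod_{i\le N}\frac{t-t_i}{1-t_it}=\prod_{i\le N}\tanh\frac{w-w_i}2\,\tanh\frac{w+w_i}2 .$$
Put $m=\lceil\sqrt K\rceil$. Since $\theta'<2$, both $K/m$ and $m\log\log n$ are $o(\log n)$.

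*Step 1: removing the signs.* We show that there is a polynomial $e$ of degree at most $m$, with $\|e\|_{H^2}=1$, such that $\psi=Be$ satisfies
$$\int|z|\,|\psi(t)|^2\,dG^\flat\le n^{-1/2+o(1)}.\tag{9}$$

For any such $e$, we have $\|\psi\|_{H^2}=1$ and $\|\psi\|_\infty\le\sqrt{m+1}$. Since $\psi$ vanishes at every $t_i$, the $l$th coordinate of $\mathsf H\psi$ equals $T'\int zt^l\psi(t)\,d\Delta$. By (1), this is at most $\ell_nn^{-1/2}$ in absolute value. It is also at most $\ell_n(1-c/R)^l$. Hence
$$\|\mathsf H\psi\|\le\ell_nn^{-1/2}.\tag{10}$$

Consider the operator
$$\mathsf J=(I+\sqrt n\,\mathsf P)^{-1/2}(I+i\sqrt n\,\mathsf H)(I+\sqrt n\,\mathsf P)^{-1/2}.$$
It is a contraction by the Cauchy–Schwarz inequality. It is the identity on the orthogonal complement of a finite dimensional invariant subspace, and $|\det\mathsf J|\ge e^{-C_2K}$ by (3). Thus at most $m$ of its singular values are below $e^{-C_2K/m}$. Consequently, $\|\mathsf Jy\|\ge e^{-C_2K/m}\|y\|$ on a subspace of codimension at most $m$.

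The polynomials of degree at most $m$ form a space of dimension $m+1$. We can therefore choose $e$ so that $y=(I+\sqrt n\,\mathsf P)^{1/2}\psi$ lies in that subspace. By (10),
$$\big(\sqrt n\,\langle\mathsf P\psi,\psi\rangle\big)^{1/2}\le\|y\|\le e^{C_2K/m}\|(I+i\sqrt n\,\mathsf H)\psi\|\le n^{o(1)}.$$
Since $T'\ge1$, this proves (9).

*Step 2: a lower bound for $\psi$ on small circles.* For each $i$, choose a disc $D_i$ with center $t_i$ and radius in $[\varepsilon^2,2\varepsilon^2]$. We can choose the radius so that $\partial D_i$ is at distance at least
$$\varepsilon_1=\frac{\varepsilon^2}{4(K+m)}$$
from the zeros of $e$ and from the $t$-coordinates of the atoms of $G^\flat$. The discs are disjoint. We claim that
$$|\psi(v)|^2\ge n^{-1/2+\kappa-o(1)}\quad(v\in\partial D_i),\qquad\text{where }\kappa=\frac12-\frac\lambda\rho>0.\tag{11}$$

Each zero $v_0$ of $e$ satisfies $|v-v_0|\ge\varepsilon_1(1+|v_0|)/3$. Since $\|e\|_\infty\ge1$, factoring $e$ gives $|e(v)|\ge(\varepsilon_1/3)^m=n^{-o(1)}$.

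The $i$th factor of $B(v)$ has modulus at least $\varepsilon^2/2$. Each other factor equals its value at $t_i$ times $1+O(\varepsilon/h)$, and $N\varepsilon/h\to0$. It remains to bound from below the product of $|\tanh\{(w_i-w)/2\}|$ over the points $w=\pm w_l$, $l\ne i$.

There are $O(1)$ such points that come from paired atoms or lie within $4h$ of $w_i$. Each contributes at least $c\varepsilon$. The remaining points are within $\varepsilon$ of distinct points of $h\mathbb Z\cap[-L,L]$. To each we can assign a distinct lattice interval of length $h$, lying in $[-L,L]$ between that point and $w_i$. Since $\log\coth(|w|/2)$ is positive, even and decreasing in $|w|$, the sum over these remaining points satisfies
$$\sum_w\log\coth\frac{|w_i-w|}2\le\frac1h\int_{-L}^L\log\coth\frac{|w_i-w|}2\,dw\le\frac\lambda h .$$
Thus $|B(v)|^2\ge\varepsilon^Ce^{-2\lambda/h}=n^{-\lambda/\rho-o(1)}$, which proves (11).

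*Step 3: recovering the masses.* Define
$$\chi_i(t)=\frac1{2\pi\mathrm i}\oint_{\partial D_i}\frac{\psi(v)^2-\psi(t)^2}{\psi(v)^2(v-t)}\,dv .$$
This function is analytic on the closed unit disc. Evaluating it on $|t|=1$ and using (11) gives $\|\chi_i\|_\infty\le n^{1/2-\kappa+o(1)}$. By (1),
$$\Big|\int z\chi_i(t)\,d\Delta\Big|\le n^{-\kappa+o(1)}.$$
For $t\notin\partial D_i$,
$$1_{D_i}(t)-\chi_i(t)=\frac{\psi(t)^2}{2\pi\mathrm i}\oint_{\partial D_i}\frac{dv}{\psi(v)^2(v-t)} .$$
This difference vanishes at the atoms of $G^N$. At the atoms of $G^\flat$ its modulus is at most $|\psi(t)|^2n^{1/2-\kappa+o(1)}$. Combining these facts with (9) gives
$$\Big|\int_{\{t\in D_i\}}z\,dG^\flat-p_iz_i\Big|\le n^{-\kappa+o(1)}.\tag{12}$$

Let $I_i$ be the interval of slopes for which $t\in D_i$ and $z$ has the sign of $z_i$. On $I_i$ we have $z=z_i\{1+o(1)\}$. Slopes of the opposite sign contribute to the integral in (12) with the opposite sign. Since $p_i|z_i|\ge c\varepsilon h\ge1/\ell_n$, we conclude that
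$$G'(I_i)\ge p_i\{1-o(1)\}.$$
The intervals $I_i$ are disjoint, contain the $w_i$, and have lengths tending to zero. Also $\sum_ip_i\to1$, and $G'$ has total mass one. Hence the Lévy distance between $G'$ and $G$ tends to zero, and $G'\in U$ for large $n$. ∎

**Proof of Theorem 2.2** By (4) and Lemmas 3.4, 3.5 and 3.7,
$$\frac1{\Pi(A)}\int_AE_G\Pi(U^c\mid Z^n)\,d\Pi(G)\le\exp\{C(\log n)^\theta-c(\log n)^{\theta'}\}\to0 .$$
Thus there are $G_n\in A$ with $E_{G_n}\Pi(U^c\mid Z^n)\to0$. By Lemma 3.6, the same holds under $f_{G_n}\in V$. This proves (6). ∎

### 3.5 Symmetric mixing distributions

**Proof of Theorem 2.3** Let $A_0=\{\delta_\beta:|\beta|\le n^{-1/2}/\log n\}$, so that $\Pi(A_0)\ge cn^{-1/2}/\log n$. Since $g_{F_0}=0$, we have $\|P_G^n-P_{F_0}^n\|_{TV}\to0$ uniformly over $A_0$. By (4), it suffices to show that $\mathbb P(G\in A_0,\,G'\notin U)\le\ell_n/n$.

Suppose that $G\in A_0$, $G'\notin U$ and (5) holds. Lemma 3.1 with $\Delta=G'$ shows that the atoms of $\Xi'$ satisfy
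$$\Big|\sum_j\gamma_jz_j\Big|+\Big|\sum_j\gamma_jz_j^3\Big|\le\ell_nn^{-1/2}.$$
Since $G'\notin U$, some atom has $|z_j|\ge c$, $\gamma_j\ge c/K$ and $|\beta_j|\le R$.

The marginal law of $\Xi'$ is the prior, and we may again work before conditioning on $T$. On the region just described, the density of $(\gamma_j,z_j)$ is at most $\ell_n$. The map $(\gamma,z)\mapsto(\gamma z,\gamma z^3)$ is injective there, with Jacobian $2\gamma|z|^3\ge1/\ell_n$. Given the other atoms, the image must lie in a square of area $\ell_n/n$, which has probability at most $\ell_n/n$. Summing over $j\le K$ and using Lemma 3.4 completes the proof. ∎

## 4 Concluding Remarks

For a single random slope and the priors of assumption (iii), we have shown that the posterior generically visits every point of the identified set with near certainty. Hellinger consistency therefore gives no assurance about the part of the mixing distribution that the data leave open. A concentrated posterior is not even evidence that this part has been identified.

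The failure in Corollary 2.1 is not forced by the data, because $F_*$ can be estimated consistently at every $F$. The $g_F$ have variation at most one, so a histogram estimator $\hat g$ is within some fixed $\epsilon_n\to0$ of $g_F$ in $L^1$, with probability tending to one. Among nonnegative measures $G$ with $\|g_G-\hat g\|_1\le\epsilon_n$, choose one whose mass is within $1/n$ of the infimum. On that event its mass is at most $F_*(\mathbb R)+1/n$. Any weak limit on $[-\infty,\infty]$ reproduces $g_F$ on $(0,1]$, and letting $x\to0$ shows that its masses at $\pm\infty$ are equal. By Lemma 2.1 the limit dominates $F_*$, and hence equals it.

Several questions remain open. Theorem 2.1 is a category statement, and it does not determine the behavior at a specified density such as $N(1,1)$, although Theorem 2.2 applies there. Our estimates require $\log n$ to be large and do not measure the effect at moderate sample sizes. We have not treated other links, multidimensional covariates, Pitman–Yor priors or polynomial tails for the number of components. The lack of identification persists for every symmetric link and in every dimension, so it is natural to ask whether the wandering does too.
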